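\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,fullpage,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}{Remark}

\newcommand{\E}{{\mathbf E}}
\renewcommand{\P}{{\mathbf P}}
\newcommand{\1}{{\mathbf 1}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\X}{{\mathcal X}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\heta}{{\widehat\eta}}
\newcommand{\hh}{{\widehat h}}
\newcommand{\env}{{\overline\psi}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\conf}{\operatorname{conf}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\Rel}{\operatorname{Rel}}
\newcommand{\argmax}{\operatorname{argmax}}
\allowdisplaybreaks

\begin{document}

\title{Lower Bounds and Optimal Regret for Multi-class\\ Non-Decomposable Performance Metrics Without Smoothness}
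\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the limits of learning a classifier for a multi-class non-decomposable performance metric by post-processing a class probability estimate on a held-out sample. Known regret bounds for concave metrics depend on Lipschitz or smoothness constants. For the $n$-class G-mean, which has neither, the bound of Ramaswamy, Narasimhan and Agarwal (2015) decays as $\delta^{1/(2n)}$ in the $\ell_1$ error $\delta$ of the estimate. We determine how far such bounds can be improved. First, for every continuous metric, we identify the best possible dependence on $\delta$ to within a factor of two: it is the modulus of continuity of the metric after maximization over relabelings of the predictions. Second, we show that the worst-case minimax relative regret over all nonnegative concave metrics is $\Theta(\min\{1,\ \delta/\pi_{\min}+\sqrt{n\ln n/(m\pi_{\min})}\})$, where $m$ is the sample size and $\pi_{\min}$ is the smallest class prior. The lower bound holds for the min-max metric, and its second term persists when the class probabilities are known exactly. A one-pass algorithm attains the upper bound with no Lipschitz or smoothness assumption. Finally, we compute the optimal dependence on $\delta$ for the G-mean, H-mean and Q-mean with balanced classes. For the G-mean, an error of $n^{-a}$ with $0<a<1$ leads to a minimax regret that tends to exactly $(1-a)a^{a/(1-a)}$.
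\end{abstract}

\section{Introduction}
When the classes in a prediction task are imbalanced or numerous, classifiers are often judged by a nonlinear function of the confusion matrix, such as the geometric mean, the harmonic mean or the minimum of the class recalls (see Table~\ref{tab:metrics}). Ramaswamy, Narasimhan and Agarwal \cite{RNA15} gave an efficient consistent method for concave metrics of this kind. Their BayesCG algorithm takes a class probability estimate and a held-out sample, and returns a mixture of plug-in classifiers. Its regret bound has two statistical terms: the error $\delta$ of the estimate times a Lipschitz constant, and a sampling error times a smoothness constant. A metric that lacks these constants is first smoothed, and this is costly. For the G-mean with $n$ classes and $m$ held-out examples, the resulting rate is $\delta^{1/(2n)}+\widetilde O(m^{-1/(8n-2)})$. No lower bound is given there, so it is unclear how much of this cost is necessary.

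In this paper, we first characterize the optimal dependence on $\delta$ for every continuous metric, concave or not. The relevant quantity is the regularity of an \emph{envelope} of the metric, obtained by maximizing over all randomized relabelings of the predictions. No algorithm can beat the modulus of continuity of this envelope at any sample size, and twice the modulus is attainable as the sample grows. The envelope can be far more regular than the metric. For every continuous concave metric it is Lipschitz.

We then determine both statistical terms for the family of all nonnegative concave metrics. In the worst case, the fraction of the optimal performance that must be lost is
\[
\Theta\Big(\min\Big\{1,\ \frac{\delta}{\pi_{\min}}+\sqrt{\frac{n\ln n}{m\pi_{\min}}}\Big\}\Big).
\]
Thus the exponents of $\delta$ and $m$ need not deteriorate with $n$. On the other hand, order $n\ln n/\epsilon^2$ examples \emph{per class} can be necessary for relative regret $\epsilon$, even with perfect class probabilities. In terms of a prior-weighted estimation error $\Delta$, we also find the exact worst-case fraction of the optimum that can be retained, which is $1/(1+\Delta)$.

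Lastly, we evaluate the envelope's modulus for the standard metrics, which turn out to behave quite differently. With many balanced classes, an estimation error of $n^{-1/2}$ has a vanishing effect on the Q-mean, while its worst-case cost in G-mean tends to $1/4$.

\subsection{Related Work}
The framework of \cite{RNA15} was developed further in \cite{NRSA15,NRT24}; the latter treats non-smooth Lipschitz metrics by gradient descent-ascent and ellipsoid methods. Kot{\l}owski et al.\ \cite{KWS24} gave a one-pass algorithm for Lipschitz concave metrics. Recently, Kot{\l}owski, Wydmuch and Dembczy\'nski \cite{KWD26} derived from it a population regret bound for Lipschitz smooth concave metrics, with improved dependence on the number of classes. They also proved an $\Omega(m^{-1/2})$ lower bound with exact class probabilities, for a binary fractional-linear metric. These upper bounds do not apply to the G-mean without smoothing. For the binary G-mean, Narasimhan, Kar and Jain \cite{NKJ15} obtained the rate $\widetilde O(m^{-1/4})$, in a setting with linear models and surrogate rewards. Linear regret transfer bounds for fractional-linear metrics appear in \cite{RNA15,KD17}. We know of no earlier characterization of the optimal transfer for a general metric, and of no matching bounds for the full concave family.

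Several of our tools come from elsewhere. Relabeling is the garbling operation of Blackwell \cite{Bla53}, and comparing optimal risks through approximate garblings goes back to Le Cam \cite{LeC64}. Our algorithm uses the exponential weights of \cite{FS97} on dual variables, following work on online stochastic allocation and convex programming \cite{DJSW19,AD15}; dual linearizations of metrics are also used in \cite{NKJ15,NRT24}. Moving towards an interior point to control a bounded concave function is a device from bandit optimization \cite{FKM05}. Combined directly with a Lipschitz regret bound, it gives only the square root of the error. We instead learn from the data which constant classifier to move towards.

\vspace{6pt}
\noindent\textbf{Organization.} Section~\ref{sec:prelims} sets up the problem. Section~\ref{sec:char} characterizes the effect of class probability error on a general metric. Section~\ref{sec:lower} proves the lower bound for concave metrics. Section~\ref{sec:upper} gives the matching algorithm and then treats specific metrics. Proofs of lemmas and metric-specific calculations are in the Appendix.

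\section{Preliminaries and Background}
\label{sec:prelims}
\textbf{Notations.} We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$ and $\langle A,B\rangle=\sum_{i,j}A_{ij}B_{ij}$. Matrix norms and matrix inequalities are entrywise. The set of row-stochastic $k\times\ell$ matrices is $\cM_{k,\ell}$, and $\cM=\cM_{n,n}$. The matrix $U\in\cM$ has all entries $1/n$. We use $\1$ for the all-ones vector and $\1(\cdot)$ for an indicator.

\vspace{6pt}
\noindent\textbf{Problem Setup.} Let $n\ge2$, and let $D$ be a distribution on $\X\times[n]$ with class probabilities $\eta_i(x)=\P(Y=i\mid X=x)$ and priors $\pi_i=\P(Y=i)$, where $\pi_{\min}=\min_i\pi_i>0$. A classifier $h$ maps each instance to a probability vector on $[n]$. Its confusion matrix and \emph{rate matrix} are
\[
\conf(h)=\E\big[\eta(X)h(X)^\top\big],\qquad R(h)=\diag(\pi)^{-1}\conf(h)\in\cM .
\]
The diagonal entries of $R(h)$ are the recalls. A \emph{metric} is a continuous function $\psi:\cM\to\R_+$. For fixed priors, this is the same as a function of the confusion matrix. Concavity always means concavity on all of $\cM$, which holds for each metric in Table~\ref{tab:metrics}. The optimal value is $\cP_D^*=\sup_h\psi(R(h))$.

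\begin{table}[t]
\centering
\caption{Concave metrics in terms of the recalls $r_i=R_{ii}$. The last column gives the order of the minimax regret $\Reg_\infty(\delta)$ for $n\ge 5$ balanced classes and $\delta\in(0,1]$ (Theorem~\ref{thm:specific}).}
\label{tab:metrics}
\vspace{5pt}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{lll}
\hline
\textbf{Metric} & $\psi(R)$ & \textbf{Optimal dependence on $\delta$}\\
\hline
Q-mean & $1-\big(\frac1n\sum_i(1-r_i)^2\big)^{1/2}$ & $\min\{\sqrt n\,\delta,\ \sqrt\delta\}$\\
G-mean & $\big(\prod_i r_i\big)^{1/n}$ & $\ln(1+n\delta\ln n)/\ln n$\\
H-mean & $n\big/\sum_i r_i^{-1}$ & $\min\{1,\ n\delta\}$\\
Min-max & $\min_i r_i$ & $\min\{1,\ n\delta\}$\\
\hline
\end{tabular}
\end{table}

\vspace{6pt}
\noindent\textbf{Minimax Regret.} An algorithm receives a fixed class probability estimate $\heta$, which maps $\X$ to probability vectors, and a sample $S\sim D^m$. It may be randomized, and it returns an arbitrary classifier $\hh$. We measure the quality of $\heta$ by
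\[
\err(\heta)=\E\|\heta(X)-\eta(X)\|_1,\qquad
\Delta(\heta)=\sum_{i=1}^n\frac{\E|\heta_i(X)-\eta_i(X)|}{\pi_i}\ \le\ \frac{\err(\heta)}{\pi_{\min}} .
\]
For given $\psi$ and $\pi$, the minimax regret and minimax relative regret are
\[
\Reg_m(\delta)=\inf\,\sup\,\Big(\cP^*_D-\E\,\psi(R(\hh))\Big),\qquad
\Rel_m(\delta)=\inf\,\sup\,\Big(1-\frac{\E\,\psi(R(\hh))}{\cP^*_D}\Big).
\]
The infimum is over algorithms, which may know $\psi$, $\pi$ and $\delta$. The supremum is over all $(\X,D,\heta)$ with priors $\pi$ and $\err(\heta)\le\delta$, and with $\cP_D^*>0$ in the relative case. Both quantities are non-increasing in $m$, and we set $\Reg_\infty=\lim_m\Reg_m$.

\vspace{6pt}
\noindent\textbf{Known Results for Plug-in Classifiers.} The plug-in classifier for a gain matrix $G\in\R^{n\times n}$ predicts $\argmax_j\sum_iG_{ij}\heta_i(x)$, with ties going to the larger label. We use two results of \cite{RNA15}. By Lemma 6 there, with probability $1-\gamma$, the empirical and true confusion matrices of all plug-in classifiers differ entrywise by at most
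\begin{equation}
\label{eq:uc}
u_m=C\sqrt{\big(n^2\log n\log m+\log(n^2/\gamma)\big)/m},
\end{equation}
where $C$ is an absolute constant. The same then holds for their mixtures. By Theorem 10 there, if a nonnegative function of the confusion matrix is concave, $L$-Lipschitz and $\beta$-smooth in the $\ell_1$ norm, then with probability $1-\gamma$, BayesCG run for $T$ iterations has regret at most
\begin{equation}
\label{eq:cg}
4L\err(\heta)+4\beta n^2u_m+8\beta/(T+2).
\end{equation}

\section{Characterization of the Regret Due to Class Probability Error for a General Multi-class Metric}
\label{sec:char}
A classifier can always be followed by a random relabeling $M\in\cM$ of its predictions, which turns its rate matrix $R$ into $RM$. This includes mixing it with any constant classifier. We show that irregularities of a metric matter exactly to the extent that relabeling cannot remove them.

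\vspace{6pt}
\noindent\textbf{The envelope of a metric.} For $B\in\cM_{n,\ell}$, define
\[
\env(B)=\max_{M\in\cM_{\ell,n}}\psi(BM).
\]
This is the optimal value when the only feature is a symbol drawn from row $Y$ of $B$. For $A,B\in\cM$, let $d(A,B)=\sum_{i,j}\pi_i|A_{ij}-B_{ij}|$ be the $\ell_1$ distance between the corresponding confusion matrices, and put
\begin{equation}
\label{eq:omega}
\omega(\delta)=\max\big\{\env(A)-\env(B):\ A,B\in\cM,\ d(A,B)\le\delta\big\}.
\end{equation}
Since $\env$ is continuous on the compact convex set $\cM$, the function $\omega$ is non-decreasing and subadditive, and tends to $0$ at $0$. Replacing $\env(A)$ by $\psi(A)$ in \eqref{eq:omega} does not change the maximum, because $d(AM,BM)\le d(A,B)$ and $\env(BM)\le\env(B)$.

\begin{thm}[\textbf{Optimal Dependence on Class Probability Error}]
\label{thm:char}
For every metric $\psi$, all priors $\pi$, every $\delta\ge0$ and every $m$,
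\[
\Reg_m(\delta)\ge\omega(\delta),\qquad\text{and}\qquad \Reg_\infty(\delta)\le\omega(2\delta)\le2\omega(\delta).
\]
\end{thm}

The lower bound uses a distribution in which an informative symbol $J$ is encoded in the instance but cannot be learned, while a nearby symbol $K$ is visible.

\begin{lem}[\textbf{Hiding an Informative Feature}]
\label{lem:hide}
Let $(Y,J,K)$ take values in $[n]\times[\ell]^2$ with $Y\sim\pi$. Let $A,B\in\cM_{n,\ell}$ be the conditional laws of $J$ and of $K$ given $Y$. Let $\mu(k)$ be the law of $Y$ given $J=K=k$, chosen arbitrarily if this event has probability zero. For every algorithm, every $m$ and every $\epsilon>0$, there is a triple $(\X,D,\heta)$ with finite $\X$ and priors $\pi$ such that $\cP_D^*\ge\env(A)$, $\E\,\psi(R(\hh))\le\env(B)+\epsilon$, and
\[
\E|\heta_i(X)-\eta_i(X)|\le\E\big[\1(J\ne K)\big(\1(Y=i)+\mu_i(K)\big)\big]\qquad\text{for all }i.
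\]
In particular, $\err(\heta)\le2\P(J\ne K)$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
Let $A,B$ attain \eqref{eq:omega}. A maximal coupling of each row of $A$ with the same row of $B$ gives $(Y,J,K)$ with $\P(J\ne K)=d(A,B)/2\le\delta/2$. Lemma~\ref{lem:hide} now gives the lower bound.

For the upper bound, let $\mathcal H$ be the set of finite mixtures of plug-in classifiers. Choose $h\in\mathcal H$ and a relabeling $M$ that maximize the empirical value of $\psi$ to within $1/m$; if some class is missing from $S$, return any classifier. By \eqref{eq:uc}, the empirical rate matrices converge in probability to the true ones, uniformly over $\mathcal H$ and over all $(D,\heta)$ with priors $\pi$. As $\psi$ is uniformly continuous, the expected value of the output is at least $\sup_{h\in\mathcal H}\env(R(h))-o(1)$, with the same uniformity.

Fix any classifier $h^*$, and write $\widetilde C(h)=\E[\heta(X)h(X)^\top]$. For each $G$, the plug-in classifier maximizes $\langle G,\widetilde C(h)\rangle$ over all classifiers. Hence no hyperplane strictly separates $\widetilde C(h^*)$ from the convex set $\widetilde C(\mathcal H)$, and for each $\epsilon>0$ there is $h\in\mathcal H$ with $\|\widetilde C(h)-\widetilde C(h^*)\|_1\le\epsilon$. Every classifier $h'$ satisfies $\|\widetilde C(h')-\conf(h')\|_1\le\delta$. So $d(R(h),R(h^*))\le2\delta+\epsilon$, and
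\[
\env(R(h))\ge\psi(R(h^*))-\omega(2\delta)-\omega(\epsilon).
\]
Let $\epsilon\to0$ and take the supremum over $h^*$.
\end{proof}

\begin{rem}[\textbf{An order-optimal smoothing for BayesCG}]
For concave $\psi$ and known $\pi$ and $\delta>0$, the search above can be replaced by concave programs at the price of a constant. Put $L=\omega(\delta)/\delta$, and for $\rho>0$ let
\[
f(C)=\max_{A\in\cM}\Big[\psi(A)-L\sum_{i,j}\sqrt{(C_{ij}-\pi_iA_{ij})^2+\rho^2}\Big].
\]
Then $f$ is concave and $L$-Lipschitz. It is also $(L/\rho)$-smooth, since $f+\frac L{2\rho}\|\cdot\|_2^2$ is convex. Subadditivity gives $\omega(t)\le\omega(\delta)+Lt$, so for $B\in\cM$,
\[
\psi(B)-n^2L\rho\le f(\diag(\pi)B)\le\env(B)+\omega(\delta).
\]
Run BayesCG on $f$, shifted to be nonnegative, and then apply the empirically best relabeling. By \eqref{eq:uc} and \eqref{eq:cg}, the regret is at most $5\omega(\delta)+n^2L\rho+o(1)$ as $m,T\to\infty$.
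\end{rem}

\section{A Lower Bound for Concave Multi-class Metrics Based on the Min-max Metric}
\label{sec:lower}
We now bring in the sample size. The hard case is the min-max metric when its optimal value is of order $1/n$.

\begin{thm}[\textbf{Lower Bound for Concave Metrics}]
\label{thm:lower}
Let $n\ge5$, $0<p\le1/n$ and $\pi=(p,\dots,p,1-(n-1)p)$. Let $\psi$ be the min-max metric and $q=\lfloor(n-1)/2\rfloor$.
\begin{enumerate}
\item[(a)] There is an absolute constant $c>0$ such that for all $m\ge 1$ and $\delta\ge0$,
\[
\Rel_m(\delta)\ge c\,\min\Big\{1,\ \frac\delta p+\sqrt{\frac{n\ln n}{mp}}\Big\}.
\]
The same bound holds for $\Reg_m(\delta)$ under the concave $[0,1]$-valued metric $\min\{1,q\psi\}$.
\item[(b)] Let $p\le1/(2n)$ and $0\le\Delta_0\le n$. For no $m$ can an algorithm guarantee, on all instances with $\Delta(\heta)\le\Delta_0$, a ratio $\E\,\psi(R(\hh))/\cP_D^*$ at least some constant greater than $1/(1+(1-2/n)\Delta_0)$.
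\end{enumerate}
\end{thm}

For the sampling term we use distributions that all have the same $\eta$. Put
\[
a=\frac1{2q},\qquad\theta=\frac12\min\Big\{1,\sqrt{\frac{q\ln q}{mp}}\Big\},\qquad\X=\{o,\ x_1,\dots,x_n,\ z_1,\dots,z_q\}.
\]
Call $\{2k-1,2k\}$ the $k$th pair of classes. For $s\in\{0,1\}^q$, define $D_s$ as follows. A class $i>2q$ is supported on $x_i$. A class $i$ in pair $k$ has conditional law
\[
\P(x_i\mid i)=\frac{a(1-\theta s_k)}2,\qquad\P(z_k\mid i)=\frac{a(1+\theta s_k)}2,\qquad\P(o\mid i)=1-a .
\]
Whatever $s$ is, $\eta(x_i)$ is a point mass at $i$, $\eta(z_k)$ is uniform on pair $k$, and $\eta(o)$ is uniform on $[2q]$. A pair with $s_k=1$ needs a larger share of the predictions at $o$. The learner must find every such pair while wasting little on the others. The next lemma shows that too many pairs remain ambiguous.

\begin{lem}[\textbf{Many Pairs Remain Ambiguous}]
\label{lem:ambiguous}
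Draw $s$ uniformly and $S\sim D_s^m$. Given $S$, the bits $s_k$ are independent. Moreover, there is a set $I\subseteq[q]$, determined by $S$, such that $\E\big[\lfloor|I|/2\rfloor^2\big]\ge q^2/96$ and
\[
\frac1{9q}\le\P(s_k=1\mid S)\le\frac89\qquad\text{for all }k\in I.
\]
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It suffices to prove (a) for each of its two terms separately.

\emph{The sampling term.} Let $\heta=\eta$. For a classifier $h$, let $w_k=h_{2k-1}(o)+h_{2k}(o)$ and $t_k=(1-a)(w_k-1/q)/2$, so that $\sum_kt_k\le0$. Under $D_s$, the average recall in pair $k$ is at most
\[
\frac{a(1-\theta s_k)}2+\frac{a(1+\theta s_k)}4+\frac{(1-a)w_k}2=v+t_k-\gamma s_k,
\]
where $v=3a/4+a(1-a)\le1/q$ and $\gamma=\theta a/4$. Both recalls equal this value if $h$ predicts $i$ at $x_i$ and divides $z_k$ and $w_k$ evenly within the pair. Let $\bar s$ be the mean of the $s_k$. The choice $t_k=\gamma(s_k-\bar s)$ is feasible because $2\gamma/(1-a)\le1/q$, and it equalizes the recalls of all paired classes. Since a minimum is at most a mean, it follows that $\cP^*_{D_s}=v-\gamma\bar s$. Writing $y_k=\gamma s_k-t_k$, we obtain
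\begin{equation}
\label{eq:spread}
\cP_{D_s}^*-\psi(R(h))\ \ge\ \max_ky_k-\gamma\bar s\ \ge\ \frac1q\sum_{l=1}^q\Big(\max_ky_k-y_l\Big).
\end{equation}

Draw $s$ uniformly, and condition on $S$ and the algorithm's random choices. This fixes the $t_k$ of the output classifier. Let $j=\lfloor|I|/2\rfloor$, sort $I$ by $t_k$, and let $I_1$ and $I_2$ consist of its first $j$ and last $j$ elements. If some $k\in I_1$ has $s_k=1$, then $y_k-y_l\ge\gamma$ for each $l\in I_2$ with $s_l=0$. By Lemma~\ref{lem:ambiguous}, the conditional expectation of \eqref{eq:spread} is therefore at least
\[
\frac\gamma q\Big(1-\Big(1-\frac1{9q}\Big)^j\Big)\frac j9\ \ge\ \frac{\gamma j^2}{162\,q^2}.
\]
So for some $s$, the expected regret is at least $\gamma/(162\cdot96)$. As $\cP^*_{D_s}\le1/q$, both the relative regret for $\psi$ and the regret for $\min\{1,q\psi\}$ are at least $q$ times this. Since $q\gamma=\theta/8$, this gives the sampling term.

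\emph{The estimation term.} Let $e\in[0,1]$ and apply Lemma~\ref{lem:hide} with $\ell=n+1$. If $Y=n$, let $(J,K)=(n,n)$. If $Y=i<n$, let $(J,K)=(i,n)$ with probability $e$, and $(J,K)=(n+1,n+1)$ otherwise. The first $n-1$ rows of $B$ are equal, so under any relabeling the first $n-1$ recalls sum to at most $1$. Given $J$, one can predict $J$ when $J\le n$, and a uniform label in $[n-1]$ otherwise. Hence
\[
\env(B)\le\frac1{n-1},\qquad\env(A)\ge\frac{1+(n-2)e}{n-1}.
\]
No ratio above $1/(1+(n-2)e)$ can therefore be guaranteed. Since $q/(n-1)\in[\frac25,\frac12]$, the gap between the two envelope values for $\min\{1,q\psi\}$ is at least $\frac25\min\{1,(n-2)e\}$. We have $\err(\heta)\le2npe$, so taking $e=\min\{1,\delta/(2np)\}$ finishes (a).

For (b), note that $J\neq K$ implies $K=n$, and that $\mu(n)$ is a point mass at $n$. Thus $\Delta(\heta)\le(n-1)e+(n-1)pe/\pi_n\le ne$. Take $e=\Delta_0/n$.
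\end{proof}

\begin{rem}[\textbf{Necessity of held-out labels}]
For Lipschitz smooth concave metrics, algorithms that ignore the labels in $S$ have bounds comparable to those that use them \cite{KWD26}. Here, ignoring the labels costs a further factor of $n$ in the estimation term. Take balanced classes, each with conditional mass $1/n$ on its own point $x_i$ and the rest on a common point $o$, and let $\heta$ be the resulting class probabilities. Obtain $D$ by choosing two random classes $i,j$ and swapping their labels on $\{x_i,x_j\}$ with probability $\vartheta\le1/2$. The marginal of $X$ is unchanged, and $\err(\heta)=4\vartheta/n^2$. With $v'=2/n-1/n^2$, the optimal min-max value is $v'-2\vartheta/n^2$. A classifier chosen independently of $i,j$ gives these two classes an expected average recall of at most $v'-\vartheta/n$. Its worst-case relative regret is thus $\Omega(\min\{1,n^2\delta\})$, against $O(n\delta)$ with enough labels (Theorem~\ref{thm:upper}).
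\end{rem}

\section{An Optimal and Efficient Algorithm for Concave Multi-class Metrics Based on Multiplicative Updates}
\label{sec:upper}
We now show that Theorem~\ref{thm:lower} cannot be strengthened by any other choice of concave metric. Algorithm~\ref{algo} works in rounds, and uses one fresh example of each class per round. In each round it chooses a target rate matrix and a plug-in classifier, and raises the gain of the entries on which the classifier falls short of the target. At the end it covers the remaining shortfall with a constant classifier. Predicting label $j$ with extra probability raises all of column $j$ at once, so only the largest shortfall in each column has to be paid for.

The algorithm does not need to know $\pi$. It runs for at most $m/n$ rounds, each consisting of one concave maximization over $\cM$ and $O(n^3)$ further operations.

\begin{algorithm}[t]
\caption{Multiplicative Gain Updates with a Constant Correction}
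\label{algo}
\begin{algorithmic}
\STATE \textbf{Input:} sample $S$, estimate $\heta$, concave metric $\psi\not\equiv0$\qquad\textbf{Parameter:} $\alpha\in(0,1]$
\STATE Let $m_i$ be the number of examples with label $i$, and $x_{t,i}$ the instance in the $t$th of them
\STATE $T=\min_im_i$,\quad $\lambda=\sqrt{n\ln(n+1)/T}$ (infinite if $T=0$),\quad $W=0\in\R^{n\times n}$
\STATE \textbf{if} $\lambda>1/10$ \textbf{then} output the uniform classifier and stop
\FOR{$t=1$ \textbf{to} $T$}
\STATE $G^t_{ij}=\exp(\lambda W_{ij})\big/\big(1+\sum_l\exp(\lambda W_{lj})\big)$
\STATE $A^t\in\argmax_{A\in\cM}\ \ln\psi(A)-\alpha\langle G^t,A\rangle$
\STATE Let $u^t$ be the plug-in classifier for the gain matrix $(G^t_{ij}/m_i)_{i,j}$
\STATE $Z^t_{ij}=u_j^t(x_{t,i})$,\qquad $W\leftarrow W+A^t-Z^t$
\ENDFOR
\STATE $b_j=\max_i(W_{ij})_+/T+\lambda/n$ for each $j\in[n]$
\STATE \textbf{Output:} $\hh(x)=\big(\frac1T\sum_tu^t(x)+b\big)\big/\big(1+\|b\|_1\big)$
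\end{algorithmic}
\end{algorithm}

\begin{thm}[\textbf{Regret Bound for All Concave Metrics}]
\label{thm:upper}
Let $\psi$ be concave, $\cP_D^*>0$ and $\Delta=\Delta(\heta)$. The output of Algorithm~\ref{algo} satisfies
\[
\frac{\E\,\psi(R(\hh))}{\cP_D^*}\ \ge\ \alpha e^{1-\alpha-\alpha\Delta}-44\,\epsilon_m,\qquad\text{where }\ \epsilon_m=\sqrt{\frac{n\ln(n+1)}{m\pi_{\min}}}.
\]
For $\alpha=1$, the first term is $e^{-\Delta}\ge1-\err(\heta)/\pi_{\min}$. If $\Delta\le\Delta_0$ and $\alpha=1/(1+\Delta_0)$, it is at least $1/(1+\Delta_0)$.
\end{thm}

The proof rests on four lemmas. The first takes the place of a Lipschitz condition.

\begin{lem}[\textbf{Entrywise Domination}]
\label{lem:dom}
Let $\psi$ be concave and $A,B\in\cM$. If $A\le\kappa B$, then $\psi(B)\ge\psi(A)/\kappa$. Consequently, $\omega(\delta)\le\delta\max_\cM\psi/(2\pi_{\min})$.
\end{lem}

In the other three lemmas we condition on the labels in $S$. The $x_{t,i}$ are then independent draws from the class-conditional distributions, so the expectation of $Z^t$ given the earlier rounds is $R(u^t)$. Put $\xi=\max_i|m_i/(m\pi_i)-1|$, and assume $\lambda\le1/10$ and $\xi\le1/4$. Let $\bar A$, $\bar Z$ and $\bar R$ be the averages over $t$ of $A^t$, $Z^t$ and $R(u^t)$. Let $F=\sum_j\max_i(\bar A_{ij}-\bar Z_{ij})_+$, so that $\|b\|_1=F+\lambda$.

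\begin{lem}[\textbf{Guarantees for a Single Round}]
\label{lem:round}
For every $t$ and every classifier $h^*$,
\[
\alpha\langle G^t,A^t\rangle\le2,\qquad\langle G^t,R(u^t)\rangle\ge(1-2\xi)\langle G^t,R(h^*)\rangle-\Delta .
\]
\end{lem}

\begin{lem}[\textbf{Bound on the Total Shortfall}]
\label{lem:hedge}
$F\le\lambda+\frac1T\sum_t\big[(1+\lambda)\langle G^t,A^t\rangle-(1-\lambda)\langle G^t,Z^t\rangle\big]$.
\end{lem}

\begin{lem}[\textbf{Relative Deviation of the Observed Rates}]
\label{lem:dev}
Let $\zeta$ be the least $s\ge0$ such that $\bar Z\le(1+s)\bar R+\lambda U$, with $\zeta=\infty$ if there is none. Then $\E\min\{\zeta,1\}\le3\lambda$ and $\P(\zeta>1)\le\lambda/n$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Lemma~\ref{lem:dom} gives $\max_\cM\psi\le n\psi(U)$, so $\psi(U)>0$. Fix a classifier whose rate matrix $R^*$ satisfies $\psi(R^*)\ge\psi(U)$. It suffices to prove the bound with $\psi(R^*)$ in place of $\cP_D^*$. Condition on the labels, and suppose first that $\lambda\le1/10$ and $\xi\le1/4$.

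Let $Q_t=\ln\psi(R^*)-\ln\psi(A^t)$, with average $\bar Q\ge-\ln n$. The choice of $A^t$ gives $\alpha\langle G^t,R^*\rangle\ge\alpha\langle G^t,A^t\rangle+Q_t$. Put $\nu=(1-\lambda)(1-2\xi)$, so that $0.45\le\nu\le1$ and $1-\nu\le\lambda+2\xi$. By Lemma~\ref{lem:round},
\begin{align*}
\alpha\big[(1+\lambda)\langle G^t,A^t\rangle-(1-\lambda)\langle G^t,R(u^t)\rangle\big]
&\le(1+\lambda-\nu)\,\alpha\langle G^t,A^t\rangle-\nu Q_t+\alpha\Delta\\
&\le4\lambda+4\xi-\nu Q_t+\alpha\Delta .
\end{align*}
Taking expectations in Lemma~\ref{lem:hedge} and using $F\ge0$, we get
\begin{equation}
\label{eq:main}
\E[\bar Q+\alpha F]\ \le\ \E[\nu\bar Q+\alpha F]/\nu\ \le\ (\alpha\Delta+5\lambda+4\xi)/\nu .
\end{equation}

On the event $\zeta\le1$, the definition of $b$ gives
\[
\bar A_{ij}\le(1+\zeta)\bar R_{ij}+b_j\le(1+\zeta)(1+\|b\|_1)\,R(\hh)_{ij}.
\]
We apply Lemma~\ref{lem:dom}, the concavity of $\ln\psi$, and the inequality $\ln(\alpha(1+x))\le\alpha(1+x)-1$. On this event they yield
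\[
\frac{\psi(R(\hh))}{\psi(R^*)}\ \ge\ V:=\alpha e^{1-\alpha}\exp\big(-\bar Q-\alpha F-\lambda-\min\{\zeta,1\}\big).
\]
Since $\alpha e^{1-\alpha}\le1$, we always have $V\le n$. Jensen's inequality, \eqref{eq:main} and Lemma~\ref{lem:dev} now give
\[
\frac{\E\,\psi(R(\hh))}{\psi(R^*)}\ \ge\ \E V-n\P(\zeta>1)\ \ge\ \alpha e^{1-\alpha}e^{-\alpha\Delta/\nu}-\frac{5\lambda+4\xi}\nu-5\lambda .
\]
For $x\ge0$ we have $e^{-x/\nu}\ge e^{-x}-(1/\nu-1)$. So the right side is at least $\alpha e^{1-\alpha-\alpha\Delta}-20(\lambda+\xi)$.

This last expression is negative if $\lambda>1/10$ or $\xi>1/4$. For every sequence of labels, the conditional expected ratio is therefore at least $\alpha e^{1-\alpha-\alpha\Delta}-\min\{1,20(\lambda+\xi)\}$. If $\xi\le1/4$, then $T\ge\frac34m\pi_{\min}$ and $\lambda\le1.2\,\epsilon_m$. If $\xi>1/4$, then $1\le20\xi$. In both cases the subtracted term is at most $24\epsilon_m+20\xi$. Finally, $\E\xi\le\big(\sum_i1/(m\pi_i)\big)^{1/2}\le\epsilon_m$.
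\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} together give the following.

\begin{cor}[\textbf{Minimax Rate for Concave Metrics}]
Let $n\ge5$ and $0<p\le1/n$. The supremum of $\Rel_m(\delta)$ over concave metrics and priors with $\pi_{\min}=p$ is
\[
\Theta\Big(\min\Big\{1,\ \frac\delta p+\sqrt{\frac{n\ln n}{mp}}\Big\}\Big),
\]
with absolute constants. The same holds for $\Reg_m(\delta)$ over concave metrics with values in $[0,1]$. When $\Delta(\heta)\le\Delta_0$, the largest fraction of the optimum that can be guaranteed as $m\to\infty$, for all $n$, all priors and all concave metrics, is exactly $1/(1+\Delta_0)$.
\end{cor}

\subsection{Instantiation to the G-mean, H-mean and Q-mean}
Theorem~\ref{thm:upper} applies directly to all metrics in Table~\ref{tab:metrics}. With balanced classes, it bounds their regret by $n\delta+44n\sqrt{\ln(n+1)/m}$. For the G-mean, the metric's own modulus of continuity cannot give such a bound: when $\delta\le 2/n$, changing the confusion matrix by $\delta$ can change the metric by $(n\delta/2)^{1/n}$. Computing $\omega$ and applying Theorem~\ref{thm:char} gives the precise dependence on $\delta$ for each metric. The calculations are in Appendix~\ref{app:calc}.

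\begin{thm}[\textbf{Optimal Dependence on Class Probability Error for Specific Metrics}]
\label{thm:specific}
Let the priors be uniform.
\begin{enumerate}
\item[(a)] For $n\ge5$, $\delta\in(0,1]$ and each metric in Table~\ref{tab:metrics}, $\Reg_\infty(\delta)$ is within absolute constant factors of the entry in the last column.
\item[(b)] For the G-mean and each fixed $a\in(0,1)$,
\[
\lim_{n\to\infty}\Reg_\infty(n^{-a})=\max_{g\in[0,1]}\big(g-g^{1/a}\big)=(1-a)\,a^{a/(1-a)} .
\]
\end{enumerate}
\end{thm}

\begin{rem}[\textbf{The original smoothing is not optimal}]
In \cite{RNA15}, the G-mean is smoothed by replacing each recall by $(C_{ii}+\rho)/(\sum_jC_{ij}+\rho)$. No choice of $\rho$ makes BayesCG attain Theorem~\ref{thm:specific}. Let $X=Y$ be uniform on $[n]$, and let $\heta$ be exact except that $\heta(1)$ is a point mass at $2$. Then $\err(\heta)=2/n$. In every row of the gradient of the smoothed metric, the diagonal entry is strictly the largest. So none of the plug-in classifiers built by BayesCG predicts class $1$, and their mixture has regret $1$ for all $\rho$ and $m$. The minimax regret at this error is $\Theta(\ln\ln n/\ln n)$.
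\end{rem}

\section{Conclusion}
We have shown that the cost of an imperfect class probability estimate is governed, for every continuous metric, by the regularity of the metric's envelope under relabeling. For the family of concave metrics we found matching upper and lower bounds in the estimation error, the sample size, the number of classes and the smallest prior. The sampling term is optimal for this family and for the relative regret of the min-max metric. Individual metrics can be easier, as the bounds of \cite{KWD26} show for metrics with small Lipschitz and smoothness constants. We have not characterized the sampling term metric by metric.

\begin{small}
\begin{thebibliography}{99}
\bibitem{RNA15} H.~G. Ramaswamy, H.~Narasimhan and S.~Agarwal. Consistent classification algorithms for multi-class non-decomposable performance metrics. arXiv:1501.00287, 2015.
\bibitem{NRSA15} H.~Narasimhan, H.~G. Ramaswamy, A.~Saha and S.~Agarwal. Consistent multiclass algorithms for complex performance measures. In \emph{ICML}, 2015.
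\bibitem{NRT24} H.~Narasimhan, H.~G. Ramaswamy, S.~K. Tavker, D.~Khurana, P.~Netrapalli and S.~Agarwal. Consistent multiclass algorithms for complex metrics and constraints. \emph{JMLR}, 2024. arXiv:2210.09695.
\bibitem{KWS24} W.~Kot{\l}owski, M.~Wydmuch, E.~Schultheis, R.~Babbar and K.~Dembczy\'nski. A general online algorithm for optimizing complex performance metrics. In \emph{ICML}, 2024.
\bibitem{KWD26} W.~Kot{\l}owski, M.~Wydmuch and K.~Dembczy\'nski. Online maximization of non-decomposable test and population utilities. arXiv:2612.26310, 2026.
\bibitem{NKJ15} H.~Narasimhan, P.~Kar and P.~Jain. Optimizing non-decomposable performance measures: A tale of two classes. In \emph{ICML}, 2015.
\bibitem{KD17} W.~Kot{\l}owski and K.~Dembczy\'nski. Surrogate regret bounds for generalized classification performance metrics. \emph{Machine Learning}, 106, 2017.
\bibitem{Bla53} D.~Blackwell. Equivalent comparisons of experiments. \emph{Annals of Mathematical Statistics}, 24, 1953.
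\bibitem{LeC64} L.~Le~Cam. Sufficiency and approximate sufficiency. \emph{Annals of Mathematical Statistics}, 35, 1964.
\bibitem{FS97} Y.~Freund and R.~E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. \emph{Journal of Computer and System Sciences}, 55, 1997.
\bibitem{DJSW19} N.~R. Devanur, K.~Jain, B.~Sivan and C.~A. Wilkens. Near optimal online algorithms and fast approximation algorithms for resource allocation problems. \emph{Journal of the ACM}, 66, 2019.
\bibitem{AD15} S.~Agrawal and N.~R. Devanur. Fast algorithms for online stochastic convex programming. In \emph{SODA}, 2015.
\bibitem{FKM05} A.~D. Flaxman, A.~T. Kalai and H.~B. McMahan. Online convex optimization in the bandit setting: Gradient descent without a gradient. In \emph{SODA}, 2005.
\end{thebibliography}
\end{small}

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:hide}}
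Let $N>m$ be large and $\X=[\ell]\times[\ell N]$. For a bijection $\sigma:[\ell]\times[N]\to[\ell N]$, let $D_\sigma$ be the law of $(X,Y)$, where $X=(K,\sigma(J,V))$ and $V$ is an independent uniform element of $[N]$. Set $\heta(k,w)=\mu(k)$, which does not depend on $\sigma$.

Under $D_\sigma$ the instance determines $J$, so $\cP^*_{D_\sigma}\ge\env(A)$. Also, $\eta(X)$ is the law of $Y$ given $(J,K)$. It equals $\heta(X)$ when $J=K$. When $J\neq K$, we use $|\heta_i-\eta_i|\le\eta_i+\heta_i$, which gives the stated error bound.

Now draw $\sigma$ uniformly. Condition on the $m$ tuples $(Y,J,K,V)$ behind the sample, on the values of $\sigma$ at their pairs $(J,V)$, and on the algorithm's random choices. This fixes $\hh$ and leaves $\sigma$ uniform on the remaining arguments. We have
\[
R(\hh)_{il}=\sum_{j,k}\P(J=j,K=k\mid Y=i)\cdot\frac1N\sum_{v=1}^N\hh_l\big(k,\sigma(j,v)\big).
\]
Define $M\in\cM_{\ell,n}$ by $M_{kl}=\frac1{\ell N}\sum_w\hh_l(k,w)$. In each inner average, all but at most $m$ terms are sampled without replacement from a population that omits at most $m$ of the $\ell N$ values of $w$. The average therefore has conditional mean within $2m/N$ of $M_{kl}$, and conditional variance at most $1/N$. Hence
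\[
\E|R(\hh)_{il}-(BM)_{il}|\le2m/N+N^{-1/2}.
\]
Since $\psi(BM)\le\env(B)$, and $\psi$ is bounded and uniformly continuous, $\E\,\psi(R(\hh))\le\env(B)+\epsilon$ for large $N$. This expectation includes an average over $\sigma$, so some fixed $\sigma$ satisfies the same bound. \qed

\subsection{Proof of Lemma~\ref{lem:ambiguous}}
Let $N_k^+$ count the examples at $z_k$, and let $N_k^-$ count those at $x_{2k-1}$ or $x_{2k}$. Put $\Lambda_k=(1+\theta)^{N_k^+}(1-\theta)^{N_k^-}$. As a function of $s$, the likelihood is proportional to $\prod_k\Lambda_k^{s_k}$. So the posterior is a product measure with $\P(s_k=1\mid S)=\Lambda_k/(1+\Lambda_k)$. The set $I=\{k:1/(8q)\le\Lambda_k\le8\}$ has the required posterior bounds.

Under any $D_s$ with $s_k=0$, we have $\E\Lambda_k=1$ and
\[
\E\Lambda_k^{-1}=\Big(1+\frac{2pa\,\theta^2}{1-\theta^2}\Big)^m\le\exp\Big(\frac{4mp\theta^2}{3q}\Big)\le q .
\]
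Two applications of Markov's inequality show that $k\notin I$ with probability at most $1/4$. For $k\ne l$, it follows that $\P(k,l\in I)\ge\frac12\P(s_k=s_l=0)=\frac18$. Every integer $i\ge0$ satisfies $\lfloor i/2\rfloor^2\ge i(i-1)/6$. As $q\ge2$, we conclude that $\E\big[\lfloor|I|/2\rfloor^2\big]\ge q(q-1)/48\ge q^2/96$. \qed

\subsection{Proof of Lemma~\ref{lem:dom}}
Comparing row sums shows that $\kappa\ge1$, and that $A=B$ if $\kappa=1$. Otherwise $A'=(\kappa B-A)/(\kappa-1)$ lies in $\cM$, and $B=A/\kappa+(1-1/\kappa)A'$. Concavity and $\psi(A')\ge0$ give the first claim.

For the second, take any $A,B\in\cM$ with $d(A,B)\le\delta$, and let $b_j=\max_i(A_{ij}-B_{ij})_+$. Then $\|b\|_1\le\sum_{i,j}(A_{ij}-B_{ij})_+\le\delta/(2\pi_{\min})$. For any $b\ge 0$, the relabeling $M=(\mathrm{Id}+\1b^\top)/(1+\|b\|_1)$ gives
\begin{equation}
\label{eq:mix}
BM=\frac{B+\1b^\top}{1+\|b\|_1}.
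\end{equation}
With our choice of $b$, $A\le(1+\|b\|_1)BM$. So $\env(B)\ge\psi(A)/(1+\|b\|_1)\ge\psi(A)-\|b\|_1\max_\cM\psi$. \qed

\subsection{Proof of Lemma~\ref{lem:round}}
We drop the index $t$. The matrix $G$ is nonnegative with column sums at most $1$, so $\langle G,U\rangle\le1$. For $s\in(0,1)$ we have $\psi((1-s)A+sU)\ge(1-s)\psi(A)$. Comparing the maximizer $A$ with $(1-s)A+sU$ gives
\[
\alpha s\langle G,A\rangle\le-\ln(1-s)+\alpha s\langle G,U\rangle .
\]
Dividing by $s$ and letting $s\to0$ proves the first claim.

For the second, let $f=\diag(\pi)^{-1}\eta$ and $\widehat f=\diag(\pi)^{-1}\heta$, so that $\langle G,R(h)\rangle=\E[f^\top Gh]$ for every classifier $h$. At each instance, $u$ maximizes $\sum_i(Gu)_i\widehat f_i/\kappa_i$, where $\kappa_i=m_i/(m\pi_i)\in[1-\xi,1+\xi]$. All terms are nonnegative, so
\[
\widehat f^\top Gu\ \ge\ \frac{1-\xi}{1+\xi}\,\widehat f^\top Gh^*\ \ge\ (1-2\xi)\,\widehat f^\top Gh^*.
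\]
The vector $v=(1-2\xi)Gh^*-Gu$ thus satisfies $\widehat f^\top v\le0$, and its entries lie in $[-1,1]$. Hence $\E[f^\top v]\le\E\|f-\widehat f\|_1=\Delta$. \qed

\subsection{Proof of Lemma~\ref{lem:hedge}}
Let $\Phi_t$ be the value of $\sum_j\ln(1+\sum_i e^{\lambda W_{ij}})$ after round $t$. Then $\Phi_0=n\ln(n+1)=\lambda^2T$ and $\Phi_T\ge\lambda TF$. We use $\ln(1+x)\le x$, the bound $e^x-1\le x+x^2$ for $|x|\le1$, and $(x-y)^2\le x+y$ for $x,y\in[0,1]$. These give
\begin{align*}
\Phi_t-\Phi_{t-1}&=\sum_j\ln\Big(1+\sum_iG^t_{ij}\big(e^{\lambda(A^t_{ij}-Z^t_{ij})}-1\big)\Big)\\
&\le\lambda\langle G^t,A^t-Z^t\rangle+\lambda^2\langle G^t,A^t+Z^t\rangle .
\end{align*}
Sum over $t$ and divide by $\lambda T$. \qed

\subsection{Proof of Lemma~\ref{lem:dev}}
Fix $s\in(0,1]$ and $i,j$. Given the earlier rounds, $Z_{ij}^t$ is Bernoulli with mean $R(u^t)_{ij}$. Iterating conditional expectations and using $e^s-1\le s(1+s)$, we get
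\[
\E\exp\big(sT(\bar Z_{ij}-(1+s)\bar R_{ij})\big)\le1 .
\]
Markov's inequality and a union bound give $\P(\zeta>s)\le n^2e^{-sT\lambda/n}\le(n+1)^{2-s/\lambda}$. Integrating, $\E\min\{\zeta,1\}\le2\lambda+\lambda/\ln(n+1)\le3\lambda$. Finally, since $\lambda\le1/10$,
\[
n\P(\zeta>1)\le(n+1)^{3-1/\lambda}\le3^{3-1/\lambda}\le\lambda .
\]
This proves both claims. \qed

\section{Details of Calculations for Theorem~\ref{thm:specific}}
\label{app:calc}
By Theorem~\ref{thm:char}, it suffices to prove (a) for $\omega(\delta)$, and (b) for $\omega(\delta_n)$ whenever $\delta_n=n^{-a+o(1)}$. Write $\tau=n\delta/2$ and $L=\ln n$.

For the upper bounds, take $A,B\in\cM$ with $d(A,B)\le\delta$; we must bound $\psi(A)-\env(B)$. Let $r$ and $s$ be the diagonals of $A$ and $B$, and put $v_i=(r_i-s_i)_+$. Then $v_i\le1$ and $\sum_iv_i\le\tau$. Lemma~\ref{lem:dom} gives $\omega(\delta)\le\min\{1,\tau\}$ for all four metrics.

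For the first three lower bounds, let $2\le k\le n$. Let $B^k$ be the identity matrix with each of its first $k$ rows replaced by the uniform distribution on $[k]$. The first $k$ recalls of any $B^kM$ sum to at most $1$. The metrics are symmetric, concave and non-decreasing in the recalls, so $\env(B^k)=\psi(B^k)$. For $t\in[0,1]$, the matrix $A=(1-t)B^k+t\,\mathrm{Id}$ has $d(A,B^k)=2t(k-1)/n$, which is at most $\delta$ if $t(k-1)\le\tau$. By concavity,
\begin{equation}
\label{eq:merge}
\omega(\delta)\ge\min\Big\{1,\frac\tau{k-1}\Big\}\big(1-\psi(B^k)\big).
\end{equation}

\vspace{4pt}
\noindent\textbf{Min-max.} Taking $k=2$ in \eqref{eq:merge} gives $\omega(\delta)\ge\min\{1,\tau\}/2$.

\vspace{6pt}
\noindent\textbf{Q-mean.} The triangle inequality gives $\psi(A)-\psi(B)\le\|v\|_2/\sqrt n\le\min\{\tau,\sqrt\tau\}/\sqrt n$. Conversely, $1-\psi(B^k)\ge\frac12\sqrt{k/n}$. Taking $k=1+\lceil\tau\rceil\le n$ in \eqref{eq:merge} gives $\omega(\delta)\ge\min\{\tau,\sqrt\tau\}/(4\sqrt n)$.

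\vspace{6pt}
\noindent\textbf{H-mean.} Take $k=\lceil\sqrt n\rceil$, so that $n\le k^2\le2n$. Let $\tau'=\min\{1,\tau\}$ and $t=\tau'/(k-1)$. The first $k$ recalls of $A=(1-t)B^k+t\,\mathrm{Id}$ equal $(1+\tau')/k$. Hence
\[
\psi(A)\ge\psi(B^k)=\frac n{n-k+k^2}\ge\frac13,\qquad
\frac1{\psi(B^k)}-\frac1{\psi(A)}=\frac{k^2}n\cdot\frac{\tau'}{1+\tau'}\ge\frac{\tau'}2 .
\]
It follows that $\omega(\delta)\ge\tau'/18$.

\vspace{6pt}
\noindent\textbf{G-mean, lower bounds.} Let $1\le k<n$ and $x=k/n$. Define $B$ as follows. Each row $i>k$ has $1-x$ on the diagonal and $1/n$ in each of the first $k$ columns. Each row $i\le k$ is uniform on $[n]$, and so equals the average of the last $n-k$ rows. This relation among the rows is preserved in $BM$. If $w$ is the common value of the first $k$ rows of $BM$, then $(BM)_{ii}=w_i$ for $i\le k$, and $(BM)_{ii}\le(n-k)w_i$ for $i>k$. Therefore
\[
\frac1n\sum_i\frac{(BM)_{ii}}{B_{ii}}\le\sum_iw_i=1 .
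\]
By the arithmetic-geometric mean inequality, $\env(B)=\psi(B)=n^{-x}(1-x)^{1-x}$.

Let $y=\min\{n-1,\tau/x\}$. Obtain $A$ from $B$ by raising the first $k$ diagonal entries to $(1+y)/n$ and scaling down the other entries of those rows. Then $d(A,B)=2xy/n\le\delta$, and
\begin{equation}
\label{eq:glow}
\omega(\delta)\ge n^{-x}(1-x)^{1-x}\big((1+y)^x-1\big).
\end{equation}

For (a), take $k=\lfloor n/L\rfloor$, so that $1/(2L)\le x\le1/L$. Using $(1-x)^{1-x}\ge e^{-x}$ and $(1+y)^x-1\ge x\ln(1+y)$, we get
\[
\omega(\delta)\ \ge\ \frac{\min\{L,\ \ln(1+\tau L)\}}{2e^2L}\ \ge\ \frac{\ln(1+n\delta L)}{4e^2L},
\]
where the last step uses $1+n\delta L\le\min\{n^2,(1+\tau L)^2\}$.

For (b), fix $z>0$ and take $k=\lfloor zn/L\rfloor$. Then $xL\to z$ and $y=n^{1-a+o(1)}$. The right side of \eqref{eq:glow} tends to $e^{-az}-e^{-z}$. This equals $g-g^{1/a}$ for $g=e^{-az}$, which ranges over $(0,1)$.

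\vspace{6pt}
\noindent\textbf{G-mean, upper bounds.} Return to arbitrary $A,B$ with $d(A,B)\le\delta$. We may assume $g=\psi(A)>0$, and we put $\ell=\ln(1/g)$. Fix a threshold $\theta\in(0,1)$, and let $H=\{i:r_i\le\theta\}$ and $x=|H|/n$. Apply \eqref{eq:mix} with $b_i=1/n$ for $i\in H$ and $b_i=1/n^2$ otherwise. Then $\|b\|_1\le x+1/n$, and
\[
\ln\frac g{\env(B)}\le\|b\|_1+\frac1n\sum_i\ln\frac{r_i}{s_i+b_i}.
\]
For $i\notin H$, the function $u\mapsto\ln(r_i/(r_i-u+n^{-2}))$ is convex on $[0,r_i]$. It is negative at $0$ and at most $2L$ at $r_i$, so its value at $v_i$ is at most $2Lv_i/\theta$. As $s_i\ge r_i-v_i$, we obtain
\begin{equation}
\label{eq:gup}
\ln\frac g{\env(B)}\le\frac1n+\frac{L\delta}\theta+\frac1n\sum_{i\in H}\Big(1+\ln\frac{r_i}{s_i+1/n}\Big).
\end{equation}

For (a), two ranges are immediate. If $\delta\le1/(nL)$, then $\omega(\delta)\le\tau\le\ln(1+n\delta L)/L$. If $\delta\ge n^{-3/4}$, then $\omega(\delta)\le1\le4\ln(1+n\delta L)/L$.

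In between, take $\theta=n^{-1/2}$. Since $g\le\theta^x$, we have $x\le x_0:=2(1+\ell)/L$. Also $r_i/(s_i+1/n)\le1+nv_i$. By Jensen's inequality, the last term of \eqref{eq:gup} is at most $x(1+\ln(1+\tau/x))$, read as $0$ when $x=0$. This expression increases with $x$, so it is at most $x_0(1+\ln(1+\tau L))$. Using $g-\env(B)\le g\ln(g/\env(B))$ and $g(1+\ell)\le1$, we conclude that
\[
g-\env(B)\ \le\ \frac1n+Ln^{-1/4}+\frac{2\big(1+\ln(1+\tau L)\big)}L\ =\ O\Big(\frac{\ln(1+n\delta L)}L\Big),
\]
because $n\delta L\ge1$ in this range.

For (b), take $\theta=\delta L^2$ and $\kappa=(1+L)/\ln(1/\theta)$. Then $\kappa\to1/a$, and for large $n$ we have $\theta<1$ and $\kappa>1$. For $i\in H$,
\[
1+\ln\frac{r_i}{s_i+1/n}\ \le\ 1+L-\ln\frac1{r_i}\ \le\ (\kappa-1)\ln\frac1{r_i}.
\]
So the last term of \eqref{eq:gup} is at most $(\kappa-1)\ell$, and $\env(B)\ge g^\kappa e^{-1/n-1/L}$. Hence
\[
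\omega(\delta)\le\max_{g\in[0,1]}(g-g^\kappa)+\frac1n+\frac1L\ \longrightarrow\ \max_{g\in[0,1]}\big(g-g^{1/a}\big).
\]
The last maximum is attained at $g=a^{a/(1-a)}$, where it equals $(1-a)a^{a/(1-a)}$. \qed

\end{document}
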